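# Active Exploration of Nonlinear Systems from Noisy Partial Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the active identification of nonlinear systems assume that the learner sees the state. What can be learned when it sees only a noisy linear measurement, such as positions without velocities? We answer this question for episodic systems with Gaussian noise, a known linear part and an arbitrary measurable nonlinearity. A linear-algebraic condition decides the outcome. If it fails, no number of episodes suffices. If it holds then, in any fixed dimension, $\tilde O(\varepsilon^{-2/\alpha})$ cost-free episodes, times a polynomial in the horizon, yield a model that is $\varepsilon$-accurate for every output-feedback policy and every bounded cost of the hidden state. The constant $\alpha<1$ is explicit, and we prove that the exponent is optimal for a class that includes fully unknown dynamics and position-only sensing. Our algorithm carries optimistic uncertainty maximization over from states to beliefs.

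## 1 Introduction

A dynamics model is most useful when it is accurate wherever a controller might drive the system. For nonlinear systems, random inputs do not produce such a model, so the learner has to plan its experiments. Mania et al. (2022) gave finite-time guarantees for a planner of this kind. Sukhija et al. (2023) treated a much larger class with OpAx, which rewards the model's own uncertainty and plans with the most favorable plausible dynamics. Their key observation is that such a plan can fail only by passing through uncertain transitions, so a failed plan is also informative.

Both methods regress the next state on the current one, and both therefore need exact state measurements. Among their open problems, Mania et al. ask whether nonlinear systems can be identified with finite-time guarantees from partial observations. This is the question we study: *when, and how fast, can a nonlinear system be actively learned through a noisy and incomplete sensor?*

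Two obstacles stand in the way. First, regression with Gaussian errors in the covariates converges only logarithmically (Fan and Truong, 1993), so pointwise confidence intervals for the dynamics are of little use. Second, the general theory of partially observed reinforcement learning (RL) needs a sensor with a bounded linear inverse, or a similar conditioning property (Liu et al., 2023; Chen et al., 2023). Gaussian blur on a continuous state space has no bounded inverse.

**Contributions.** We settle the question in the episodic Gaussian setting.

- We give a necessary and sufficient condition on the linear part for the hidden dynamics to be learnable (Theorems 1 and 2).
- Under this condition, our algorithm B-OpAx needs a number of episodes polynomial in the horizon and in $1/\varepsilon$. It requires no smoothness, mixing, reachability or excitation assumption. To our knowledge, no such bound was known even for a scalar system observed in additive noise.
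- We determine the optimal exponent of $1/\varepsilon$ under an additional controllability condition (Theorem 3). For a noisy full-state sensor it is $2(1+\tau^2/\sigma^2)$, where $\sigma^2$ and $\tau^2$ are the process and sensor noise variances.

## 2 Problem Setting

We consider the system
$$
x_{t+1}=Ax_t+Gf^*_t(x_t,u_t)+w_t,\qquad y_t=Cx_t+v_t,
$$
with hidden state $x_t\in\mathbb R^d$, output $y_t\in\mathbb R^p$, and input $u_t$ in a set $\mathcal U$ of size $K$. Continuous inputs are treated in Corollary 2. The variables $x_0,w_t\sim\mathcal N(0,\sigma^2I)$ and $v_t\sim\mathcal N(0,\tau^2I)$ are independent. The learner knows $\sigma,\tau>0$ and the *skeleton* $(A,G,C)$, where $G\ne0$. The measurable maps $f^*=(f_t^*)$ are unknown. Taking $A=0$ and $G=I$ gives fully unknown dynamics.

A policy chooses $u_t=\pi_t(y_{0:t})$. Randomized policies are mixtures of these. A task is a family of costs $c_t(x,u)\in[0,1]$, with value
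$$
V(\pi,f)=\mathbb E^\pi_f\sum_{t=0}^Tc_t(x_t,u_t).
$$
An exploration episode reveals $y_{0:H}$, where $H=T+d-1$, and reveals no costs. We write $P_f^\pi$ for the law of $y_{0:H}$ and $q_t^{f,\pi}$ for the joint density of $(y_{<t},x_t)$.

**Definition 1 (Closed-loop distance).**
$$
\operatorname{dist}(f,g)=\sup_\pi\max_{t\le T}\|q_t^{f,\pi}-q_t^{g,\pi}\|_1 .
$$

The goal is a model $\hat f$ that is close to $f^*$ in this distance. Throughout, $\lesssim$ hides constants that depend only on $(A,G,C,\sigma,\tau)$.

### 2.1 Assumptions

Our only assumption on the nonlinearity is that the state does not run away.

**Assumption 1 (State scale).** The system $f^*$ lies in a known class $\mathcal F$. For some $R\ge1$, every $f\in\mathcal F$ satisfies $\mathbb E_f^\pi\exp(|x_t|^2/R^2)\le2$ for all $\pi$ and all $t\le H$.

The class may consist of *all* systems with this property. If $|Gf_t|\le B$ and $A$ has spectral radius at most one, then $R$ can be taken polynomial in $B$ and $T$.

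A *skeleton trajectory* is a sequence $\xi_{j+1}=A\xi_j+Gm_j$, with arbitrary $\xi_0$ and arbitrary forcing $m_j$.

**Definition 2 (Resolving and steerable skeletons).** The skeleton is *resolving* if $C\xi_0=\dots=C\xi_d=0$ implies $\xi_1=0$. It is *steerable* if every vector in $\mathbb R^d$ equals $\xi_d$ for some trajectory with $\xi_0=0$ and $C\xi_0=\dots=C\xi_{d-1}=0$.

The first property slightly weakens strong observability, and the second is strong controllability (see Trentelman et al., 2001). We use steerability only for the matching lower bound.

Suppose the skeleton is resolving. Let $\mathcal Y$ be the linear space of output windows $(C\xi_0,\dots,C\xi_d)$. The map $L_0$ that sends such a window to $(C\xi_0,\xi_1)$ is well defined and linear. In the noisy system, a window is corrupted by
$$
\nu=\Big(v_j+C\sum_{i<j}A^{j-1-i}w_i\Big)_{j=0}^{d},\qquad \Omega=\operatorname{Cov}(\nu)\succ0 .
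$$
Let $\Pi$ be the projection onto $\mathcal Y$ that is orthogonal in the inner product given by $\Omega^{-1}$. Then $L=L_0\Pi$ is the generalized least-squares estimator of $(C\xi_0,\xi_1)$.

**Definition 3 (Noise ratio).** Let $\Sigma=\operatorname{diag}(\tau^2I_p,\sigma^2I_d)$ and $\Lambda=L\Omega L^\top$. Define
$$
1/\alpha=\lambda_{\max}\big(\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\big).
$$

This compares the noise in the reconstruction of one transition with the noise that the transition itself injects. We always have $0<\alpha<1$ (Appendix A.2).

## 3 Optimistic Active Exploration over Beliefs

### 3.1 Exploration Objective

We measure uncertainty at a belief instead of at a state. Let $b_t^f$ be the conditional density of $x_t$ given $y_{<t}$, under the model $f$ and the policy in use. Let $\phi_z$ be the density of $\mathcal N(z,\Sigma)$, and define
$$
Z^f_{t,u}(x)=\big(Cx,\;Ax+Gf_t(x,u)\big),\qquad Q^f_{t,u}b=\int b(x)\,\phi_{Z^f_{t,u}(x)}\,dx .
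$$
The operator $Q^f_{t,u}$ maps a density of $x_t$ to the density of $(y_t,x_{t+1})$ under the input $u$. The disagreement of two models at $b$ is the seminorm
$$
\Delta_t^{f,g}(b)=\sum_{u\in\mathcal U}\|(Q^f_{t,u}-Q^g_{t,u})b\|_1\le2K\|b\|_1 .
$$

**Lemma 1 (Model error is bounded by accumulated disagreement).** For all $f,g,\pi$ and $s\le H$,
$$
\|q_s^{f,\pi}-q_s^{g,\pi}\|_1\le\sum_{t<s}\mathbb E_g^\pi\,\Delta_t^{f,g}(b_t^g).
$$

Given a set $\mathcal F_n$ of plausible models, we define the epistemic uncertainty as
$$
\omega_{n,t}(b)=\max_{f,g\in\mathcal F_n}\Delta_t^{f,g}(b).
$$

### 3.2 Optimistic Planner

The learner cannot compute the true belief. We therefore let the planner choose a plausible model $g$, which supplies both the dynamics and the filter:
$$
J_n(\pi,g)=\mathbb E_g^\pi\sum_{t<T}\omega_{n-1,t}(b_t^g).
$$
Data are collected with *probes*. The probe $\pi^{t,u}$ follows $\pi$ before time $t$ and applies the fixed input $u$ from time $t$ on. This makes the transition at time $t$ independent of the noise through which it is measured.

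> **B-OpAx**
>
> **Init:** a finite net $\mathcal F_0\subset\mathcal F$ (Lemma 5) and $\beta=\log(4|\mathcal F_0|/\delta)$.
>
> **For** rounds $n=1,\dots,N$:
>
> 1. *Plan.* Choose $\pi_n$ and $g_n\in\mathcal F_{n-1}$ that attain at least half of $\sup_{\pi,\,g\in\mathcal F_{n-1}}J_n(\pi,g)$.
> 2. *Probe.* Run one episode of $\pi_n^{t,u}$ for each $t<T$ and $u\in\mathcal U$.
> 3. *Update.* With $\mathcal L_n$ the log-likelihood of all outputs so far, set $\mathcal F_n=\{f\in\mathcal F_{n-1}:\mathcal L_n(f)\ge\max_{g\in\mathcal F_{n-1}}\mathcal L_n(g)-\beta\}$.
>
> **Return** any $\hat f\in\mathcal F_N$.

## 4 Theoretical Results

We first show that the principle behind OpAx survives the loss of the state: planning with the wrong model and the wrong filter costs at most a multiple of the uncertainty actually collected. Appendix A contains all proofs.

**Lemma 2 (Price of optimistic planning).** For every $f\in\mathcal F_{n-1}$,
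$$
\sup_\pi J_n(\pi,f)\le6KT\,J_n(\pi_n,f).
$$

The next lemma takes the place of a bounded inverse for the sensor.

**Lemma 3 (Outputs determine hidden transitions with exponent $\alpha$).** Let the skeleton be resolving and let Assumption 1 hold. For $f,g\in\mathcal F$, $t<T$, any probe $\pi'=\pi^{t,u}$ and any $\ell\ge1$,
$$
\|q_{t+1}^{f,\pi'}-q_{t+1}^{g,\pi'}\|_1\lesssim(R\ell)^{d+p}\Big(\|P_f^{\pi'}-P_g^{\pi'}\|_1^\alpha+e^{-\ell}\Big).
$$

The left side involves the entire output history, but only $d+p$ coordinates are deconvolved. Errors are then propagated in time by Lemma 1, so the power $\alpha$ is lost once and not at every step.

**Sample complexity.** Our main result bounds the error of the final model under all policies at once.

**Theorem 1.** Let the skeleton be resolving and let Assumption 1 hold. Let $\delta\in(0,1)$ and $\ell=\log(c_0NT^2K^2R/\delta)$, where $c_0$ is the constant of Lemma 5. With probability at least $1-\delta$, B-OpAx returns, after $NTK$ episodes, a model with
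$$
\operatorname{dist}(\hat f,f^*)\lesssim(TK)^3\,(R\ell^2)^{3(d+p)}\,N^{-\alpha/2}.
$$

**Corollary 1 (Zero-shot control).** Under the same conditions, $\operatorname{poly}(T,K,R)\cdot\tilde O(\varepsilon^{-2/\alpha})$ episodes suffice for the following to hold with probability $1-\delta$. For all tasks simultaneously, a policy that is optimal for $\hat f$ is $\varepsilon$-optimal for $f^*$ among all output-feedback policies.

The next corollary covers the model class of Mania et al. (2022).

**Corollary 2 (Continuous inputs and parameter recovery).**

(a) Suppose that $\mathcal U\subset\mathbb R^{d_u}$ is bounded and that every $Gf_t$, $f\in\mathcal F$, is $L_u$-Lipschitz in $u$. Run B-OpAx on a $\zeta$-net of $\mathcal U$ of size $K$. Then the bound of Theorem 1, increased by $2TL_u\zeta/\sigma$, holds over all $\mathcal U$-valued policies.

(b) Suppose that the models in $\mathcal F$ have the form $f_t=W\varphi(x,u)$, with $|\varphi|\le1$ and $\|GW\|\le B$, and that $\operatorname{dist}(\hat f,f^*)\le\varepsilon\le1$. For any policy and any $t<T$, let $\bar\varphi=\mathbb E[\varphi(x_t,u_t)\mid y_{0:t}]$ in the true system. Then
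$$
\mathbb E\,|G(\hat W-W^*)\bar\varphi|\lesssim\big(B+R\sqrt{\log(2/\varepsilon)}\big)\varepsilon .
$$
If some policy achieves $\mathbb E\,\bar\varphi\bar\varphi^\top\succeq\lambda I$, the same bound holds for $\lambda\|G(\hat W-W^*)\|$. The learner need not know this policy.

**Lower bounds.** In both lower bounds, $\mathcal U=\{\pm1\}$ and the learner is told the task and two candidate systems in advance.

**Theorem 2.** Suppose the skeleton is not resolving, and let $T\ge1$. There are $\varepsilon_0>0$, a task and two affine systems with the following property. Whatever the number of episodes, no algorithm returns an $\varepsilon_0$-optimal policy with probability above $1/2$ on both systems.

**Theorem 3.** Suppose the skeleton is resolving and steerable. Let $T\ge d+1$ and $0<a<2/\alpha$. There is an $R$ such that, for every small enough $\varepsilon$, some task and two systems satisfying Assumption 1 have the following property. No algorithm that uses at most $\varepsilon^{-a}$ episodes returns an $\varepsilon$-optimal policy with probability at least $3/4$ on both systems.

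Every skeleton is therefore either learnable at a polynomial rate or not learnable at all. For resolving and steerable skeletons, the optimal exponent is exactly $2/\alpha$.

## 5 Examples

**What does a noisy sensor cost?** Let $G=I$. The skeleton is steerable, and it is resolving exactly when $C$ is injective. In that case $L\nu=(CC^+v_0,\;w_0+C^+v_1)$. If $s$ is the smallest singular value of $C$, the optimal exponent is
$$
\frac2\alpha=2\Big(1+\frac{\tau^2}{s^2\sigma^2}\Big).
$$
With $C=I$ and equal noise levels, the familiar $\varepsilon^{-2}$ becomes $\varepsilon^{-4}$.

**Can a mechanical system be learned without velocity sensors?** Let the state consist of positions and velocities, with an unknown force and a position sensor:
$$
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad G=\begin{pmatrix}0\\I\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.
$$
This skeleton is resolving and steerable. Every window belongs to $\mathcal Y$, and $L$ returns $(y_0,y_1,y_2-y_1)$. With $r=\tau^2/\sigma^2$, the matrix $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ consists of blocks $1$ and $\left(\begin{smallmatrix}1+r&-r\\-r&2+2r\end{smallmatrix}\right)$. The system is therefore learnable, with optimal exponent
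$$
\frac2\alpha=3(1+r)+\sqrt{(1+r)^2+4r^2}.
$$

## 6 Related Work

Optimistic planning for nonlinear systems was analyzed by Curi et al. (2020) and Kakade et al. (2020). Sukhija et al. (2023) applied it to the model's own uncertainty. We take from them the exploration principle and the use of monotone uncertainty to control the final model. These works, Mania et al. (2022), and the recent work of Musavi et al. (2026) and Arbelaiz et al. (2026) all observe the state.

With hidden states, finite-sample results exist for bilinear systems (Sattar et al., 2025), input-output maps (Kim et al., 2025), and prediction-error estimation of parametric models (Petreczky et al., 2026). They concern estimation from a given input process, whereas we must explore and be accurate under every policy. McAllister and Rasmussen (2016) plan through a filter with learned dynamics and evaluate the method empirically.

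The closest general theory is optimistic maximum likelihood for partially observed RL (Liu et al., 2022, 2023; Chen et al., 2023). Liu et al. (2023) include a reward-free variant and Gaussian emissions from finitely many states. Our likelihood sets, probes and telescoping argument follow this line of work. Its conditioning assumptions yield $\varepsilon^{-2}$ rates, which Theorem 3 rules out for our problem.

Polynomial rates for deconvolving a supersmooth hidden chain are known in the passive, stationary setting (Lacour, 2008). Lemma 3 adapts the classical Fourier argument to closed-loop data and unmeasured coordinates. Lemma 4 is a version of the standard finite approximation of Gaussian mixtures (Ghosal and van der Vaart, 2001). The reweighted covariance in Lemma 7 is related to online Lewis weights (Woodruff and Yasuda, 2023).

## 7 Conclusion

Optimistic uncertainty maximization extends to hidden states once uncertainty is measured at beliefs. It learns every resolving skeleton at a polynomial rate, and no method learns the others. The result has limits. It assumes resets and known Gaussian noise, the degree of the polynomial grows with the dimension, and the algorithm is not computationally efficient. We have not optimized the powers of $T$, $K$ and $R$. The optimal exponent for resolving skeletons that are not steerable remains open.

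## References

- Arbelaiz, J., Arora, A., and Pillow, J. W. (2026). Information-theoretic receding-horizon active learning of nonlinear dynamical systems. arXiv:2609.36712.
- Chen, F., Bai, Y., and Mei, S. (2023). Partially observable RL with B-stability. *ICLR*.
- Curi, S., Berkenkamp, F., and Krause, A. (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*.
- Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kim, J., Fang, Y., and Lavaei, J. (2025). On the sharp input-output analysis of nonlinear systems under adversarial attacks. arXiv:2505.11688.
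- Lacour, C. (2008). Adaptive estimation of the transition density of a particular hidden Markov chain. *Journal of Multivariate Analysis*.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Liu, Q., Netrapalli, P., Szepesvári, C., and Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Mania, H., Jordan, M. I., and Recht, B. (2022). Active learning for nonlinear system identification with guarantees. *JMLR*, 23(32).
- McAllister, R. and Rasmussen, C. E. (2016). Data-efficient reinforcement learning in continuous-state POMDPs. arXiv:1602.02523.
- Musavi, N., Guo, Z., Dullerud, G. E., and Li, Y. (2026). Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.
- Petreczky, M., Leth, J., Lukacs, E., and Daroczy, B. (2026). From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767.
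- Sattar, Y., Jedra, Y., Fazel, M., and Dean, S. (2025). Finite sample identification of partially observed bilinear dynamical systems. arXiv:2501.07652.
- Sukhija, B., Treven, L., Sancaktar, C., Blaes, S., Coros, S., and Krause, A. (2023). Optimistic active exploration of dynamical systems. *NeurIPS*.
- Trentelman, H., Stoorvogel, A., and Hautus, M. (2001). *Control Theory for Linear Systems*. Springer.
- Woodruff, D. and Yasuda, T. (2023). Online Lewis weight sampling. *SODA*.

## A Proofs

Let $\mu_0=0$ and $\mu_{t+1}=x_{t+1}-w_t$. Since $w_t$ is centered and independent of $\mu_{t+1}$, Jensen's inequality shows that $\mu_t$ also satisfies the moment bound of Assumption 1. Write $\eta=e^{-\ell}$. We can then fix $r\lesssim R\sqrt\ell$, with $r\ge1$, such that under every model in $\mathcal F$ and every policy,
$$
\text{each of }\ |\mu_t|,\quad|(Cx_t,\mu_{t+1})|,\quad|(y_t,x_{t+1})|\ \text{ exceeds } r\text{ with probability at most }\eta. \tag{1}
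$$
We abbreviate $\Phi=(R\ell^{3/2})^{d+p}$.

### A.1 Analysis of optimistic planning

*Proof of Lemma 1.* For a history $h=y_{<t}$,
$$
q_{t+1}^{f,\pi}(h,y,x')=\big(Q^f_{t,u}\,q_t^{f,\pi}(h,\cdot)\big)(y,x')\quad\text{at }u=\pi_t(h,y). \tag{2}
$$
Hence $q^f_{t+1}-q^g_{t+1}=Q^f(q_t^f-q_t^g)+(Q^f-Q^g)q_t^g$. The first term is a Markov kernel applied to $q_t^f-q_t^g$, so its norm is at most $\|q_t^f-q_t^g\|_1$. Bound the second term pointwise by the sum of its absolute values over all $u$. Its norm is then at most
$$
\int\Delta_t^{f,g}(q_t^g(h,\cdot))\,dh=\mathbb E_g^\pi\Delta_t^{f,g}(b_t^g).
$$
Sum over $t$, using $q_0^f=q_0^g$. ∎

*Proof of Lemma 2.* The function $\omega=\omega_{n-1,t}$ is a seminorm bounded by $2K\|\cdot\|_1$. By homogeneity, $\mathbb E_g^\pi\omega(b_t^g)=\int\omega(q_t^{g,\pi}(h,\cdot))\,dh$. Since $f,g_n\in\mathcal F_{n-1}$, Lemma 1 gives
$$
J_n(\pi_n,g_n)-J_n(\pi_n,f)\le2K\sum_{t<T}\|q_t^{g_n,\pi_n}-q_t^{f,\pi_n}\|_1\le2KT\,J_n(\pi_n,f).
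$$
By the planning step, $\sup_\pi J_n(\pi,f)\le2J_n(\pi_n,g_n)\le6KT\,J_n(\pi_n,f)$. ∎

### A.2 From outputs to hidden states

We first check that $\alpha<1$. Let $e\in\operatorname{im}G$ be a unit vector. The window $o=(0,Ce,CAe,\dots)$ lies in $\mathcal Y$, and $Lo=(0,e)$. The vector $\nu$ equals $\langle w_0,e\rangle o$ plus an independent nondegenerate Gaussian. Thus $\langle(0,e),L\nu\rangle$ has variance strictly above $\sigma^2$, which gives $1/\alpha>1$.

*Proof of Lemma 3.* Under the probe, let $Z=(Cx_t,\mu_{t+1})$. Because $u_t$ is fixed, $(y_{<t},Z)$ is independent of $(v_s,w_s)_{s\ge t}$.

Consider the skeleton trajectory that starts at $x_t$ and is forced by the realized values of the nonlinearity. The window $y_{t:t+d}$ equals the output window of this trajectory plus a time-shifted copy of $\nu$. Under either model, we therefore have
$$
Ly_{t:t+d}=Z+L\nu,\qquad(y_t,x_{t+1})=Z+(v_t,w_t).
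$$
The two noise terms are Gaussian with covariances $\Lambda$ and $\Sigma$, and both are independent of $(y_{<t},Z)$.

Let $p_f$ be the density of $h=y_{<t}$ under $f$. For $\kappa\in\mathbb R^{p+d}$, set
$$
X(\kappa)=\int\Big|p_f(h)\,\mathbb E_f[e^{i\langle\kappa,Z\rangle}\mid h]-p_g(h)\,\mathbb E_g[e^{i\langle\kappa,Z\rangle}\mid h]\Big|\,dh\le2 .
$$
Let $E=\|P_f^{\pi'}-P_g^{\pi'}\|_1$. The variable $e^{i\langle\kappa,Ly_{t:t+d}\rangle}$ is a function of the outputs and has modulus one. Hence $X(\kappa)e^{-\kappa^\top\Lambda\kappa/2}\le E$. Since $\alpha\Lambda\preceq\Sigma$,
$$
X(\kappa)e^{-\kappa^\top\Sigma\kappa/2}\le X(\kappa)^{1-\alpha}\big(X(\kappa)e^{-\kappa^\top\Lambda\kappa/2}\big)^\alpha\le2E^\alpha .
$$
Apply Fourier inversion in $z=(y_t,x_{t+1})$. Use the last bound on a ball of radius of order $\sqrt\ell$, and use $X\le2$ outside it. For every $z$,
$$
\int|q^f_{t+1}-q^g_{t+1}|(h,z)\,dh\le\int X(\kappa)e^{-\kappa^\top\Sigma\kappa/2}\,d\kappa\lesssim\ell^{(d+p)/2}E^\alpha+\eta .
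$$
Integrate over $|z|\le r$. By (1), the region $|z|>r$ contributes at most $2\eta$. ∎

### A.3 A finite calibrated model class

**Lemma 4 (Gaussian translates are nearly finite-dimensional).** Let $\gamma_\mu$ be the Gaussian density on $\mathbb R^k$ with mean $\mu$ and a fixed nondegenerate covariance. There are $D\lesssim(r\ell)^k$ functions $\psi_j$ with $\|\psi_j\|_1\lesssim1$, and a measurable map $a:\mathbb R^k\to\mathbb R^D$ with $\|a(\mu)\|_1\le1$, such that $a(\mu)=0$ for $|\mu|>r$ and
$$
\Big\|\gamma_\mu-\sum_ja_j(\mu)\psi_j\Big\|_1\le\eta\quad\text{for }|\mu|\le r .
$$
The constants depend only on $k$ and the covariance.

*Proof.* After a linear change of variables, the covariance is $I$. Write $\mu=\mu'+e$ with $\mu'\in\mathbb Z^k$ and $\|e\|_\infty\le1/2$. The generating function of the Hermite polynomials gives
$$
\gamma_\mu(x)=\sum_{\mathbf n\in\mathbb N^k}\frac{e^{\mathbf n}}{\sqrt{\mathbf n!}}\cdot\gamma_{\mu'}(x)\frac{\mathrm{He}_{\mathbf n}(x-\mu')}{\sqrt{\mathbf n!}},
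$$
where $e^{\mathbf n}=\prod_ie_i^{n_i}$. Each function on the right has $L^1$ norm at most one, by Cauchy–Schwarz. Each coefficient is at most $2^{-\sum_in_i}$ in absolute value, so these values sum to at most $2^k$.

Keep the terms with all $n_i<n_0$. The error is at most $k2^{k-n_0}$, which is below $\eta$ for some $n_0\lesssim\ell$. Only $O(r^k)$ lattice points $\mu'$ occur. Finally, move a factor $2^k$ from the coefficients to the functions. ∎

Let $(\psi,a,D)$ denote this expansion for the covariance $\sigma^2I_d$, and $(\psi',a',D')$ the expansion for $\Sigma$. Then $D,D'\lesssim\Phi$. Write $\Psi z=\sum_jz_j\psi_j$. Since $b_t=\mathbb E[\gamma_{\mu_t}\mid y_{<t}]$, the bound (1) gives, under any model in $\mathcal F$ and any policy,
$$
\mathbb E\|b_t-\Psi z\|_1\le2\eta,\qquad\text{where }z=\mathbb E[a(\mu_t)\mid y_{<t}]\text{ and }\|z\|_1\le1. \tag{3}
$$

**Lemma 5 (A small net).** There is a constant $c_0\ge3$, depending only on $(A,G,C,\sigma,\tau)$, with the following property. For $\ell\ge\max(1,\log R)$, there is a set $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\lesssim TK\Phi^2\ell$ such that every $f\in\mathcal F$ has some $g\in\mathcal F_0$ with
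$$
\sup_\pi\max_{t\le H}\|q_t^{f,\pi}-q_t^{g,\pi}\|_1\le c_0TK\eta .
$$

*Proof.* Associate with $f$ the $HKDD'$ numbers
$$
\theta^f_{t,u,j,k}=\int\psi_j(x)\,a'_k(Z^f_{t,u}(x))\,dx ,
$$
each of which is bounded by a constant. Partition their range into cubes of side $\eta/D'$, and pick one model from each occupied cube. This set has the stated size.

Let $f$ and $g$ share a cube, and fix $t<H$, $u$ and $\pi$. Let $\bar Q^f$ be $Q^f_{t,u}$ with the integral restricted to $|Z^f_{t,u}(x)|\le r$. By Lemma 4, $\bar Q^f\psi_j$ is within $O(\eta)$ of $\sum_k\theta^f_{t,u,j,k}\psi'_k$, and the same holds for $g$. Hence $\|(\bar Q^f-\bar Q^g)\psi_j\|_1\lesssim\eta$. Both operators are $L^1$ contractions, so (3) gives
$$
\mathbb E_g^\pi\|(\bar Q^f-\bar Q^g)b_t^g\|_1\lesssim\eta .
$$
For a probability density $b$, positivity gives
$$
\|(Q^f-\bar Q^f)b\|_1=1-\|\bar Q^fb\|_1\le\|(Q^g-\bar Q^g)b\|_1+\|(\bar Q^f-\bar Q^g)b\|_1 .
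$$
Moreover, (1) applied to $g$ and $\pi^{t,u}$ gives $\mathbb E_g^\pi\|(Q^g-\bar Q^g)b_t^g\|_1\le\eta$. Together these bounds yield $\mathbb E_g^\pi\Delta_t^{f,g}(b_t^g)\lesssim K\eta$. Lemma 1 completes the proof. ∎

**Lemma 6 (Calibration).** Suppose the data are generated by $f^\circ\in\mathcal F_0$. With probability at least $1-\delta/2$, the following holds for all $n$: we have $f^\circ\in\mathcal F_n$, and every $f\in\mathcal F_n$ satisfies
$$
\sum_{i\le n}\sum_{t<T,\,u}\big\|P_f^{\pi_i^{t,u}}-P_{f^\circ}^{\pi_i^{t,u}}\big\|_1^2\le12\beta .
$$

*Proof.* Fix $f\in\mathcal F_0$ and let $Y_n=\mathcal L_n(f)-\mathcal L_n(f^\circ)$. Let $S_n$ be the sum of $\int(\sqrt{P_f}-\sqrt{P_{f^\circ}})^2$ over the episodes of the first $n$ rounds. Both $e^{Y_n}$ and $e^{(Y_n+S_n)/2}$ are nonnegative supermartingales that start at one. For the second, we use $\int\sqrt{PP'}=1-\frac12\int(\sqrt P-\sqrt{P'})^2$.

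By Ville's inequality and a union bound, with probability at least $1-\delta/2$ both processes stay below $e^\beta$ for all $f$ and $n$. The first bound keeps $f^\circ$ in every $\mathcal F_n$. Any $f\in\mathcal F_n$ then has $Y_n\ge-\beta$, so the second bound gives $S_n\le3\beta$. Finally, $\|P-P'\|_1^2\le4\int(\sqrt P-\sqrt{P'})^2$. ∎

### A.4 Proof of Theorem 1

The next lemma takes the place of the information-gain bound in the analysis of OpAx.

**Lemma 7 (Total uncertainty is small).** Let $z_1,\dots,z_N$ be random vectors in the Euclidean unit ball of $\mathbb R^D$. For each $n$, let $\mathcal S_n$ be a fixed finite family of seminorms $s$ with $s(z)\le B|z|$ and $\sum_{i<n}\mathbb E\,s(z_i)\le\mathcal E$. Then
$$
\sum_{n\le N}\mathbb E\max_{s\in\mathcal S_n}s(z_n)\le4D\log(1+N)\,(B+\mathcal E).
$$

*Proof.* With the convention $0/0=0$, define
$$
\Gamma_0=I,\qquad|z|_n^2=z^\top\Gamma_n^{-1}z,\qquad\Gamma_n=\Gamma_{n-1}+\mathbb E\frac{z_nz_n^\top}{|z_n|_{n-1}} .
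$$
For a fixed vector $z$, expanding $z=\Gamma_{n-1}\Gamma_{n-1}^{-1}z$ gives
$$
z=\Gamma_{n-1}^{-1}z+\sum_{i<n}\mathbb E\Big[z_i\,\frac{z_i^\top\Gamma_{n-1}^{-1}z}{|z_i|_{i-1}}\Big].
$$
The matrices $\Gamma_n$ increase from $I$. Hence $|\Gamma_{n-1}^{-1}z|\le|z|_{n-1}$, and by Cauchy–Schwarz each fraction is at most $|z|_{n-1}$ in absolute value. It follows that $s(z)\le(B+\mathcal E)|z|_{n-1}$ for all $s\in\mathcal S_n$.

Next, let $e_n=\mathbb E|z_n|_{n-1}=\operatorname{tr}\big(\Gamma_{n-1}^{-1}(\Gamma_n-\Gamma_{n-1})\big)\le1$. Then $\det\Gamma_n/\det\Gamma_{n-1}\ge1+e_n\ge\exp(e_n/2)$. Also, $\|\Gamma_n\|\le\|\Gamma_{n-1}\|+\|\Gamma_{n-1}\|^{1/2}$, which gives $\|\Gamma_N\|\le(1+N)^2$. Thus $\sum_ne_n\le2\log\det\Gamma_N\le4D\log(1+N)$. ∎

*Proof of Theorem 1.* Let $M=NTK$, so that $M\eta\le1$.

**Reduction to the net.** Let $f^\circ\in\mathcal F_0$ approximate $f^*$ as in Lemma 5. Under any policy, their output laws differ by at most $c_0TK\eta/2$ in total variation. Coupling the $M$ episodes one at a time shows that the laws of the entire run differ by at most $Mc_0TK\eta/2\le\delta/2$. Also, $\operatorname{dist}(f^*,f^\circ)\le1/N$.

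It therefore suffices to bound $\operatorname{dist}(\hat f,f^\circ)$ when the data come from $f^\circ$, on the event of Lemma 6. Fix such data. All expectations below refer to fresh trajectories of $f^\circ$, and $b_t$ is the belief under $f^\circ$.

**Plausible models agree on past beliefs.** Fix $f$ and $\pi$, and let
$$
E_{t,u}=\big\|q_{t+1}^{f,\pi^{t,u}}-q_{t+1}^{f^\circ,\pi^{t,u}}\big\|_1 .
$$
By (2), $\|q_t^{f,\pi}-q_t^{f^\circ,\pi}\|_1\le\sum_uE_{t-1,u}$ for $t\ge1$, and this norm is zero for $t=0$. For each fixed $u$,
$$
(Q^f_{t,u}-Q^{f^\circ}_{t,u})q_t^{f^\circ,\pi}=\big(q_{t+1}^{f,\pi^{t,u}}-q_{t+1}^{f^\circ,\pi^{t,u}}\big)-Q^f_{t,u}\big(q_t^{f,\pi}-q_t^{f^\circ,\pi}\big).
$$
Taking norms and summing gives $\sum_{t<T}\mathbb E^\pi\Delta_t^{f,f^\circ}(b_t)\le2K\sum_{t<T,\,u}E_{t,u}$. Now apply Lemma 3, Lemma 6 and Hölder's inequality. For every $f\in\mathcal F_{n-1}$,
$$
\sum_{i<n}\sum_{t<T}\mathbb E^{\pi_i}\Delta_t^{f,f^\circ}(b_t)\lesssim K\Phi M^{1-\alpha/2}\beta^{\alpha/2}=:\mathcal E_0 . \tag{4}
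$$

**The collected uncertainty is small.** Fix $t<T$. Apply Lemma 7 with $z_n$ the vector in (3) under $\pi_n$, and with
$$
\mathcal S_n=\{z\mapsto\Delta_t^{f,f^\circ}(\Psi z):f\in\mathcal F_{n-1}\}.
$$
We may take $B\lesssim K\sqrt D\lesssim\mathcal E_0$. By (3), exchanging $b_t$ and $\Psi z_n$ changes a sum over rounds by at most $4KN\eta\le4$. Hence (4) allows $\mathcal E\lesssim\mathcal E_0$. The triangle inequality gives $\omega_{n-1,t}\le2\max_{f\in\mathcal F_{n-1}}\Delta_t^{f,f^\circ}$. Summing over $t$, we obtain
$$
\sum_{n\le N}J_n(\pi_n,f^\circ)\lesssim T\Phi\ell\,\mathcal E_0 .
$$

**The final model.** The sets $\mathcal F_n$ are nested, so $J_n(\pi,f^\circ)$ is nonincreasing in $n$. Lemmas 1 and 2 give
$$
\operatorname{dist}(\hat f,f^\circ)\le\sup_\pi J_{N+1}(\pi,f^\circ)\le\frac{6KT}N\sum_{n\le N}J_n(\pi_n,f^\circ)\lesssim(TK)^3\Phi^2\ell\,(\beta/M)^{\alpha/2}.
$$
Lemma 5 gives $\beta/M\lesssim\Phi^2\ell/N$. Since $\alpha<1$ and $\Phi^3\ell^{3/2}\le(R\ell^2)^{3(d+p)}$, the theorem follows. ∎

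### A.5 Zero-shot guarantees and parameter recovery

*Proof of Corollary 1.* Given $(y_{<t},x_t)$, the law of $(y_t,u_t)$ does not depend on the model. Therefore $|V(\pi,\hat f)-V(\pi,f^*)|\le\frac{T+1}2\operatorname{dist}(\hat f,f^*)$ for all policies and tasks. Apply Theorem 1 with accuracy $\varepsilon/(T+1)$. ∎

*Proof of Corollary 2.* (a) Rounding a policy's input to the net changes each transition kernel by at most $L_u\zeta/\sigma$ in $L^1$. Sum over $T$ steps, once for each of the two models.

(b) Let $e(y_{0:t})$ be a unit vector aligned with $G(\hat W-W^*)\bar\varphi$. Under the model with parameter $W$,
$$
\mathbb E_W\langle e,GW\varphi\rangle=\mathbb E_W\langle e,x_{t+1}\rangle-\mathbb E_W\langle e,Ax_t\rangle .
$$
The laws of $(y_{0:t},x_t)$ under the two models differ by at most $\varepsilon$ in $L^1$, and so do the laws of $(y_{0:t},x_{t+1})$. Truncate the states at radius $R\sqrt{2\log(2/\varepsilon)}$ and use Assumption 1. This shows that the right sides for $\hat W$ and $W^*$ differ by $O(R\varepsilon\sqrt{\log(2/\varepsilon)})$.

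Changing the measure in $\mathbb E_{\hat W}\langle e,G\hat W\varphi\rangle$ to the true one costs at most $B\varepsilon$. This proves the first claim. The second follows from $\lambda\|Y\|\le\|Y\,\mathbb E\bar\varphi\bar\varphi^\top\|\le\mathbb E|Y\bar\varphi|$ with $Y=G(\hat W-W^*)$. ∎

### A.6 Proof of Theorem 2

Let $\mathcal V_j$ be the space of initial states from which some forcing makes the first $j$ skeleton outputs zero. Then $\mathcal V_0=\mathbb R^d$ and
$$
\mathcal V_{j+1}=\ker C\cap A^{-1}(\mathcal V_j+\operatorname{im}G).
$$
This decreasing sequence is constant from $\mathcal V=\mathcal V_d$ on. Hence $\mathcal V\subset\ker C$, and $(A+GF)\mathcal V\subset\mathcal V$ for some matrix $F$. Since the skeleton is not resolving, there are $\xi_0\in\ker C$ and $m_0$ with $0\ne\xi_1=A\xi_0+Gm_0\in\mathcal V$.

Both systems ignore the input and use $f_t(x)=Fx$ for $t\ge1$. The outputs from time $1$ on then depend on $x_1$ only modulo $\mathcal V$. We choose $f_0^\pm$ as follows.

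- If $\xi_0=0$, let $f_0^\pm=\pm m_0$. The two versions of $x_1$ agree modulo $\mathcal V$ and have different means.
- Otherwise, rescale so that $|\xi_0|=1$, and write $x_0=x^\perp+z\xi_0$ with $x^\perp\perp\xi_0$. Choose $m$ with $Gm\ne0$, and let $f_0^\pm(x_0)=z(m_0\pm m)$. Then $Cx_0=Cx^\perp$ and $\mu_1=Ax^\perp+z(\xi_1\pm Gm)$. The variable $z$ is symmetric and independent of $x^\perp$, so $(Cx_0,\mu_1\bmod\mathcal V)$ has the same law in both systems. The covariances of $x_1$ differ by $2\sigma^2(\xi_1m^\top G^\top+Gm\,\xi_1^\top)\ne0$.

In both cases, the output laws coincide and the laws of $x_1$ differ. Choose a set $E$ with $\mathbb P^+(x_1\in E)>\mathbb P^-(x_1\in E)$, and let $p^\pm=\mathbb P^\pm(x_1\in E\mid y_0,y_1)$. There are $\theta,\zeta\in(0,1)$ such that $p^-+\zeta<\theta<p^+-\zeta$ with probability at least $\zeta$.

Let $c_1(x,1)=\mathbf 1_E(x)$ and $c_1(x,-1)=\theta$, with all other costs zero. On the event just described, each input loses at least $\zeta$ in one of the two systems. The two suboptimalities of any policy therefore sum to at least $\zeta^2$, so no policy is $\zeta^2/3$-optimal for both. The data have the same law in both systems, which proves the claim. ∎

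### A.7 Proof of Theorem 3

Let $t=T-1\ge d$, so that $H=t+d$. Since $G\ne0$, we can choose $\kappa=(\kappa_1,\kappa_2)\in\mathbb R^p\times\mathbb R^d$ with
$$
\kappa^\top\Sigma\kappa=1,\qquad\kappa^\top\Lambda\kappa>a/2,\qquad G^\top\kappa_2\ne0 .
$$
We first allow the nonlinearity to use internal randomness, and we remove it in Step 5.

**Step 1: a Gaussian base system.** Replace the nonlinearity by independent forcing $m_s\sim\mathcal N(0,\rho^2I)$. Let
$$
\theta=\langle\kappa,(Cx_t,Ax_t+Gm_t)\rangle,\qquad S_\rho=\operatorname{Var}(\theta\mid y_{0:H}).
$$
We claim that $S_\rho\to\kappa^\top\Lambda\kappa$ as $\rho\to\infty$.

By joint Gaussianity, $S_\rho=\min_b\operatorname{Var}(\theta-\langle b,y_{0:H}\rangle)$. The estimator $\langle\kappa,Ly_{t:H}\rangle$ shows that $S_\rho\le\kappa^\top\Lambda\kappa$. The variance is at least $\tau^2|b|^2$, so the minimizers are bounded. Let $b$ be any limit point of the minimizers as $\rho\to\infty$. For this $b$, the coefficient of every $m_s$ in $\theta-\langle b,y_{0:H}\rangle$ vanishes, since otherwise the variance would diverge. Thus every skeleton trajectory with $\xi_0=0$ satisfies
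$$
\langle\kappa,(C\xi_t,\xi_{t+1})\rangle=\sum_{s\le H}\langle b_s,C\xi_s\rangle .
$$
By steerability, every window in $\mathcal Y$ occurs at times $t,\dots,H$ in such a trajectory with all earlier outputs zero. Hence $b'=(b_t,\dots,b_H)$ satisfies $\Pi^\top b'=L^\top\kappa$.

The noise from time $t$ on contributes $b'^\top\Omega b'$ to the variance. The vectors $\Pi\nu$ and $(I-\Pi)\nu$ are uncorrelated, so
$$
b'^\top\Omega b'\ge b'^\top\Pi\Omega\Pi^\top b'=\kappa^\top\Lambda\kappa .
$$
This proves the claim. Fix $\rho$ such that $S=S_\rho>a/2$ and $\rho^2|G^\top\kappa_2|^2\ge2$.

**Step 2: two perturbations.** Define $k$ by $\varepsilon=e^{-k^2/2}/20$, and choose $\bar m$ with $\langle\kappa_2,G\bar m\rangle=1$. For $\varsigma=\pm1$, the system $f^\varsigma$ adds
$$
\varsigma\,u_t\,k^{-1}\sin(k\theta)\,\bar m
$$
to the forcing at time $t$, and otherwise equals the base system. The only nonzero cost is $c_T(x,u)=\frac12\big(1+\cos(k\langle\kappa_2,x\rangle)\big)$.

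**Step 3: the outputs hide the sign.** Let $\mathsf p(y,\theta)$ be the joint density of $(y_{0:H},\theta)$ in the base system. Let $o$ be the output response to the forcing $\bar m$ at time $t$, which vanishes up to and including time $t$. Fix $y$ and set
$$
\Xi(\theta,\vartheta)=\mathsf p(y-k^{-1}o\sin\vartheta,\ \theta).
$$
Under any policy, the output density at $y$ is $\int\Xi(\theta,k\theta+\vartheta_0)\,d\theta$. Here $\vartheta_0=0$ if $\varsigma u_t=1$ and $\vartheta_0=\pi$ otherwise, where $u_t$ is the input chosen at $y_{0:t}$.

For fixed $\vartheta$, the function $\Xi(\cdot,\vartheta)$ is a multiple of a Gaussian density with variance $S$. Therefore
$$
\Big|\int\Xi(\theta,\vartheta)e^{ijk\theta}\,d\theta\Big|=e^{-j^2k^2S/2}\int\Xi(\theta,\vartheta)\,d\theta .
$$
Expand $\Xi$ in a Fourier series in $\vartheta$. We may integrate termwise, because $\sup_\vartheta|\partial^2_\vartheta\Xi|$ is integrable in $\theta$. The constant term is $p_0(y)=\frac1{2\pi}\int_0^{2\pi}\!\int\Xi\,d\theta\,d\vartheta$, which does not depend on $\varsigma$. The remaining terms total at most $2p_0(y)\sum_{j\ge1}e^{-j^2k^2S/2}$ in absolute value.

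The likelihood ratio of the two systems is thus $1+O(e^{-k^2S/2})$, uniformly in $y$ and in the policy. Each episode contributes $O(e^{-k^2S})=O(\varepsilon^{2S})$ to the Kullback–Leibler divergence. Since $2S>a$, the chain rule and Pinsker's inequality show that the total variation between two runs of at most $\varepsilon^{-a}$ episodes tends to zero with $\varepsilon$.

**Step 4: a good policy reveals the sign.** We have
$$
k\langle\kappa_2,x_T\rangle=k\theta+\varsigma u_t\sin(k\theta)-k\langle\kappa_1,Cx_t\rangle+k\langle\kappa_2,w_t\rangle .
$$
The Fourier series of $e^{i(\vartheta\pm\sin\vartheta)}$ converges absolutely. Its constant term is $\mp j_*$, where $j_*=0.440\ldots$ is the value at $1$ of the Bessel function of order one. Given $(x_t,y_{0:t})$, the variable $\theta$ is Gaussian with variance at least $2$, so the other terms contribute $O(e^{-k^2})=O(\varepsilon^2)$ in expectation. Hence, uniformly in $\pi$,
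$$
V(\pi,f^\varsigma)=\tfrac12-\varsigma\,\mathbb E[u_tY]+O(\varepsilon^2),\qquad Y=\tfrac{j_*}2\,e^{-k^2\sigma^2|\kappa_2|^2/2}\,\mathbb E\big[\cos(k\langle\kappa_1,Cx_t\rangle)\mid y_{0:t}\big].
$$
The quantity $\mathbb E[u_tY]$ depends on the policy but not on $\varsigma$.

Given $y_{0:t}$, the variable $\langle\kappa_1,Cx_t\rangle$ is Gaussian with variance at most $\tau^2|\kappa_1|^2$. Its conditional mean $X$ is a centered Gaussian, so $\mathbb E|\cos kX|\ge\mathbb E\cos^2kX\ge1/2$. Using $\kappa^\top\Sigma\kappa=1$, we get
$$
\mathbb E|Y|\ge\tfrac{j_*}4e^{-k^2/2}\ge2\varepsilon .
$$
Comparison with the policy $u_t=\varsigma\operatorname{sign}Y$ shows that every $\varepsilon$-optimal policy has $\varsigma\,\mathbb E[u_tY]\ge\varepsilon-O(\varepsilon^2)>0$. Such a policy determines $\varsigma$. Success with probability $3/4$ on both systems would require the runs to differ by $1/2$ in total variation, contrary to Step 3.

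**Step 5: removing the randomness.** Let $\mathsf m:[0,1)\to\mathbb R^{\dim m}$ be a measurable map that sends the uniform law to $\mathcal N(0,\rho^2I)$. For an integer $j\ge1$, replace $m_s$ by $\mathsf m(\{jx_s^{(1)}\})$, where $x_s^{(1)}$ is the first coordinate and $\{\cdot\}$ is the fractional part. This defines deterministic systems $f^{\varsigma,j}$.

Given the past, $x_s^{(1)}$ is Gaussian with variance $\sigma^2$, so $\{jx_s^{(1)}\}$ has density at most $1+1/\sigma$. Each $x_s$ is a fixed linear combination of the forcing terms, the noises and a bounded perturbation. Assumption 1 therefore holds with an $R$ that is independent of $j$ and of $k\ge1$.

For fixed $k$ and $(y,x')$, the integrand that defines $(Q_{s,u}b)(y,x')$ is $b(x)$ times a bounded function of $(x,m_s)$. This function is Lipschitz in $x$, uniformly in $m_s$. Averaging over the periods of length $1/j$ shows that $Q_{s,u}^{f^{\varsigma,j}}b\to Q_{s,u}^{f^\varsigma}b$ pointwise for every density $b$. By Scheffé's lemma, the convergence also holds in $L^1$.

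The proof of Lemma 1 applies to randomized systems as well. With dominated convergence, it gives $\|q_s^{f^{\varsigma,j}}-q_s^{f^\varsigma}\|_1\to0$ for each open-loop input sequence and each $s\le H$. By (2), the error under any feedback policy is at most the sum of these finitely many errors.

Choose $j$ so large that this sum is below $\varepsilon^{a+2}$. All values then change by $O(\varepsilon^2)$, and the law of a run of at most $\varepsilon^{-a}$ episodes changes by at most $\varepsilon^2$ in total variation. The conclusions of Steps 3 and 4 therefore hold for the deterministic pair $f^{\pm1,j}$. ∎
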